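# Transfer-Based Attacks on ReLU Networks: A Short Proof and the Sharp Constant

Claude

*Autonomous unpublished manuscript*

This article gives a short proof of the main transfer theorem of Chen and Liu [1, Theorem 5.7]. For product networks, the form used in their proof, with the standard multiplication gate, we obtain their bound with a smaller constant. For arbitrary ReLU approximations, which their wording also allows, the printed bound is false, and we prove the optimal one. Section A fixes the setting and discusses earlier work. Section B contains the proof and the counterexample. Section C applies the same argument to the companion result on non-transferability [1, Theorem 5.8].

## A Preliminary Discussions

### A.1 What exactly has to be proved?

Papernot et al. [2] observed that adversarial examples can transfer from an inaccurate source model to a target model. The manifold attack model of [1] was designed to explain this. We work from the statements and proofs in the supplementary material of [1].

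**The model** Inputs lie in $[0,1]^d$, and $\|\cdot\|_\infty$ denotes the supremum of a function over this cube. Let $d_p$ be the $\ell_p$ distance, $1\le p\le\infty$, and let $\mathbb B(\mathbf x,\delta)$ be the set of inputs within distance $\delta$ of $\mathbf x$. An *adversarial example* of $g$ at $\mathbf x$ is a point $\mathbf x_a\in\mathbb B(\mathbf x,\delta)$ with $g(\mathbf x)g(\mathbf x_a)<0$. If there is none, $g$ is *robust* at $\mathbf x$.

The data manifold $\mathcal M$ contains the true classes $A,B$ and the classes $A_f,B_f$ learned by the source. These sets are nonempty, with $d_p(A,B)\ge2\lambda$ and $d_p(A_f,B_f)\ge2\lambda$. For $\alpha\in(0,1)$, the semantic classifier and the off-manifold concentration multiplier are

$$
f_b(\mathbf z)=\frac{d_p(\mathbf z,B_f)-d_p(\mathbf z,A_f)}{d_p(\mathbf z,B_f)+d_p(\mathbf z,A_f)},\qquad
\phi_{\rm off}(\mathbf z)=\frac{\alpha\delta-d_p(\mathbf z,\mathcal M)}{\alpha\delta+d_p(\mathbf z,\mathcal M)}. \tag{A.1}
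$$

The classifier $f_b^*$ is defined in the same way from $A,B$. As in [1], we assume throughout that

$$0<\delta\le\lambda/2,\qquad 0<\epsilon\le0.1 .$$

**The claim** Let $\tilde f_s$ and $\tilde f_t$ be ReLU networks within $\epsilon$ of the source $f_s=f_b\phi_{\rm off}$ and the target $f_t=f_b^*\phi_{\rm off}$. Theorem 5.7 of [1] asserts that every adversarial example $\mathbf x_a$ of $\tilde f_s$ at a point $\mathbf x\in(A\cup B)\cap(A_f\cup B_f)$ satisfies

$$
\tilde f_t(\mathbf x)\tilde f_t(\mathbf x_a)\le2\epsilon(1+\epsilon)^2+2\epsilon^2. \tag{A.2}
$$

**The networks** The proof in [1] treats networks of a particular form: each factor is approximated separately, and a multiplication gate $\tilde\times$ combines them. The supplement does not write out this gate. We take the standard one, due to Yarotsky [3, Proposition 3]:

$$
\tilde\times(u,v)=2K^2\left[q\Big(\frac{|u+v|}{2K}\Big)-q\Big(\frac{|u|}{2K}\Big)-q\Big(\frac{|v|}{2K}\Big)\right],\qquad |u|,|v|\le K. \tag{A.3}
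$$

Here $K\ge1+\epsilon$, and $q$ is the piecewise linear interpolant of $r\mapsto r^2$ on a uniform dyadic grid of $[0,1]$. A *product network* for $f_b\phi$ is a network $\tilde\times(\tilde f_b,\tilde\phi)$ with $\|\tilde f_b-f_b\|_\infty\le\epsilon$ and $\|\tilde\phi-\phi\|_\infty\le\epsilon$.

The claim thus has two readings, and we settle both.

- **(Reading 1: product networks)** Inequality (A.2) holds with the smaller bound $2\epsilon(1+\epsilon)$. Only the source needs to be a product network.
- **(Reading 2: arbitrary networks)** Inequality (A.2) fails for every $\epsilon\in(0,0.1]$. The optimal bound is $3\epsilon(1+\epsilon)$.

The bound $2\epsilon(1+\epsilon)$ also holds for any source that is accurate to $\epsilon/2$, whatever its gate or architecture.

### A.2 What is borrowed, and what is simpler?

Distance-based classifiers for separated data were studied by Yang et al. [4], and the formula for $f_b$ appears in Li et al. [5]. Two ideas come from Chen and Liu: a sign change of the source must be caused by the multiplier [1, Proposition 4.7], and the semantic classifier has margin $1/2$ on the perturbation ball [1, Eq. (B.37)]. We reprove both.

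The only earlier proof we know is the one in [1]. It tracks the errors of three subnetworks through two approximate multiplications. We make two changes.

- **The source is handled by signs.** The gate never returns the wrong sign, so its error does not have to be estimated.
- **The target is never decomposed.** We bound the exact function $f_t$ and add $\epsilon$ at the end.

As a result, no error is propagated through any network. The same sign argument also replaces the separate chain of estimates used for Theorem 5.8.

*Remark A.1 (The missing term).* The right side of (A.2) equals $\big((1+\epsilon)^2+\epsilon\big)\cdot2\epsilon$. The last step of the original proof [1, Eq. (B.41)] uses $2\epsilon$ as a bound for $\tilde f_t(\mathbf x_a)$, which leaves out the error of the target's gate at $\mathbf x_a$. Remark B.5 shows that knowing the gate is accurate to $\epsilon$ cannot repair this step. ▲

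## B Complete Proofs

**Lemma B.1** (Sign stability)**.** *Let $f=f_b\phi$, where $\phi$ takes values in $[-1,1]$. Let $\mathbf x\in A_f\cup B_f$, $s=f_b(\mathbf x)\in\{\pm1\}$ and $\mathbf z\in\mathbb B(\mathbf x,\delta)$. Then*

$$\tfrac12\le s f_b(\mathbf z)\le1. \tag{B.1}$$

*Moreover, a function $\tilde f$ satisfies $s\tilde f(\mathbf z)\ge0$ if either*

1. *$\phi(\mathbf z)\ge2\|\tilde f-f\|_\infty$, or*
2. *$\tilde f=\tilde\times(\tilde f_b,\tilde\phi)$ is a product network for $f$ and $\tilde\phi(\mathbf z)\ge0$.*

*Proof of Lemma B.1.* The point $\mathbf z$ is at distance $a\le\lambda/2$ from the learned class containing $\mathbf x$, and at distance $b\ge3\lambda/2$ from the other. Since $b\ge 3a$, we have $sf_b(\mathbf z)=(b-a)/(b+a)\in[\frac12,1]$.

In case 1, $s\tilde f(\mathbf z)\ge\phi(\mathbf z)/2-\|\tilde f-f\|_\infty\ge0$.

In case 2, $s\tilde f_b(\mathbf z)\ge\frac12-\epsilon>0$, so it suffices to check that the gate (A.3) respects signs. If $uv\ge0$, then $|u+v|=|u|+|v|$, and $\tilde\times(u,v)\ge0$ because a convex $q$ with $q(0)=0$ is superadditive. If $uv\le0$, then $|u+v|\le\max\{|u|,|v|\}$, and $\tilde\times(u,v)\le0$ because $q$ is nonnegative and increasing. □

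**Theorem B.2** (Transferability)**.** *Let $\tilde f_s,\tilde f_t$ be functions with $\|\tilde f_s-f_s\|_\infty\le\epsilon$ and $\|\tilde f_t-f_t\|_\infty\le\epsilon$. Let $\mathbf x_a$ be an adversarial example of $\tilde f_s$ at $\mathbf x\in(A\cup B)\cap(A_f\cup B_f)$.*

1. *If $\tilde f_s$ is a product network for $f_s$, or if $\|\tilde f_s-f_s\|_\infty\le\epsilon/2$, then $\tilde f_t(\mathbf x)\tilde f_t(\mathbf x_a)<2\epsilon(1+\epsilon)$. In particular, (A.2) holds.*
2. *In all cases, $\tilde f_t(\mathbf x)\tilde f_t(\mathbf x_a)<3\epsilon(1+\epsilon)$.*

*Proof of Theorem B.2.* Put $\eta=\epsilon$ for part 1 and $\eta=2\epsilon$ for part 2. Since $\phi_{\rm off}(\mathbf x)=1$, both $s=f_s(\mathbf x)$ and $t=f_t(\mathbf x)$ lie in $\{\pm1\}$.

We have $s\tilde f_s(\mathbf x)>0$, hence $s\tilde f_s(\mathbf x_a)<0$. This forces $\phi_{\rm off}(\mathbf x_a)<\eta$, since otherwise one of the two conditions of Lemma B.1 would hold at $\mathbf x_a$. By (B.1) for $f_b^*$, the number $tf_t(\mathbf x_a)$ is $\phi_{\rm off}(\mathbf x_a)$ times a factor in $[\frac12,1]$, so it is also less than $\eta$. Therefore

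$$t\tilde f_t(\mathbf x_a)<\eta+\epsilon,\qquad 0<t\tilde f_t(\mathbf x)\le1+\epsilon .$$

Multiplying gives $\tilde f_t(\mathbf x)\tilde f_t(\mathbf x_a)<(\eta+\epsilon)(1+\epsilon)$. □

*Remark B.3 (A shared multiplier).* In the proof in [1], both models are product networks with the same subnetwork $\tilde\phi$. In that case Lemma B.1 gives $\tilde\phi(\mathbf x_a)<0$, while $t\tilde f_b^*(\mathbf x_a)\ge\frac12-\epsilon>0$. Since the gate respects signs, we even get $\tilde f_t(\mathbf x)\tilde f_t(\mathbf x_a)\le0$. ▲

The proof of the transfer theorem is now complete. The rest of this section shows that (A.2) cannot be proved under Reading 2.

**Proposition B.4** (Sharpness)**.** *For every $p$, every $\epsilon\in(0,0.1]$ and every $C<3\epsilon(1+\epsilon)$, there is an instance of Theorem B.2, part 2, in which $\tilde f_s,\tilde f_t$ are ReLU networks and $\tilde f_t(\mathbf x)\tilde f_t(\mathbf x_a)>C$.*

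The right side of (A.2) is an admissible $C$, since it falls short of $3\epsilon(1+\epsilon)$ by $\epsilon(1-3\epsilon-2\epsilon^2)>0$.

*Proof of Proposition B.4.* The values in (A.1) are unchanged when the configuration is translated and all lengths are rescaled. We may therefore work in $[-6,6]^2$. Let $\mathcal M$ be the horizontal axis, $\delta=1$, $\lambda=2$, $\mathbf x=(0,0)$, and

$$A_f=\{\mathbf x\},\quad B_f=\{(4,0)\},\quad A=[0,1]\times\{0\},\quad B=\{(5,0)\}.$$

Choose $0<a<b<\epsilon$ with $3a(1+a)>C$. For small $h>0$, set

$$\mathbf x_a=(1-h,h),\qquad \alpha=h\,\frac{1+2a}{1-2a}.$$

Then $\mathbf x_a\in\mathbb B(\mathbf x,1)$ and $\phi_{\rm off}(\mathbf x_a)=2a$. As $h\to0$, we have $f_b(\mathbf x_a)\to\frac12$ and $f_b^*(\mathbf x_a)\to1$, so $f_s(\mathbf x_a)\to a$ and $f_t(\mathbf x_a)\to2a$. Fix $h$ so small that $\alpha<1$, $f_s(\mathbf x_a)<b$ and $f_t(\mathbf x_a)+b>3a$.

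The continuous functions $g_s=f_s-b$ and $g_t=f_t+b$ have error $b<\epsilon$ and satisfy

$$g_s(\mathbf x)>0>g_s(\mathbf x_a),\qquad g_t(\mathbf x)g_t(\mathbf x_a)>3a(1+a)>C. \tag{B.2}$$

Every continuous function on a compact subset of $\mathbb R^d$ is a uniform limit of ReLU networks [6]. All these inequalities are strict, so they persist when $g_s,g_t$ are replaced by sufficiently close ReLU networks. □

*Remark B.5 (Accuracy of the gate is not enough).* In this example, take $h$ so small that also $f_b(\mathbf x_a)<\frac58$ and $f_b^*(\mathbf x_a)>\frac78$. Let $w(u,v)$ be $8u-6$ clipped to $[-c,c]$, where $c=\min\{1,4|u|,|v|/a\}$. Then $w$ is a ReLU network with $|w|\le1$. It equals $-1$ near $(f_b(\mathbf x_a),2a)$, and $+1$ near $(f_b^*(\mathbf x_a),2a)$ and near $(1,1)$.

For a fine grid, the gate $\tilde\times+bw$ has error below $\epsilon$ and vanishes when $uv=0$. If the grid and the factors are accurate enough, this gate produces networks within $\epsilon$ of $f_s$ and $f_t$ that satisfy (B.2), even with a shared multiplier. A proof of (A.2) must therefore use more about the gate, such as the sign property. ▲

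## C Analyses of the On-Manifold Multiplier

We now turn to [1, Theorem 5.8]. Its statement in the supplement names $\phi_{\rm off}$, but its proof concerns $p=2$ and the models

$$
f_s=f_b\,\phi_{A_f\cup B_f},\qquad f_t=f_b^*\,\phi_{A\cup B},\qquad
\phi_S(\mathbf z)=\frac{\alpha\delta-d_2(\mathbf z,\mathcal N_\delta(S))}{\alpha\delta+d_2(\mathbf z,\mathcal N_\delta(S))}, \tag{C.1}
$$

where $\mathcal N_\delta(S)$ is a tubular neighborhood of $S\subset\mathcal M$. Just before Eq. (B.51), that proof uses without justification that $\mathbb B(\mathbf x,\delta)\cap\mathcal M\subset S$ implies $\mathbb B(\mathbf x,\delta)\subset\mathcal N_\delta(S)$. We assume this explicitly, in a weaker form: for $\mathbf x\in\mathcal M$ and $S\subset\mathcal M$,

$$
\mathbb B(\mathbf x,\delta)\cap\mathcal M\subset S\ \Longrightarrow\ d_2(\mathbf z,\mathcal N_\delta(S))\le\tfrac23\alpha\delta\ \text{ for all }\mathbf z\in\mathbb B(\mathbf x,\delta). \tag{C.2}
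$$

**Theorem C.1** (Non-transferability)**.** *Assume (C.2). Let $\tilde f_s,\tilde f_t$ be any functions within $\epsilon$ of the models (C.1), and let $\mathbf x\in A\cup B$.*

1. *If $\mathbb B(\mathbf x,\delta)\cap\mathcal M\subset(A\cup B)\cap(A_f\cup B_f)$, then $\tilde f_s$ and $\tilde f_t$ are both robust at $\mathbf x$.*
2. *If $\mathbb B(\mathbf x,\delta)\cap\mathcal M\subset A\cup B$, then $\tilde f_t$ is robust at $\mathbf x$, so no adversarial example of $\tilde f_s$ at $\mathbf x$ transfers to it.*

The set $(A\cup B)\cap(A_f\cup B_f)$ is written $S_{\rm crt}\cup S_{\rm wrg}$ in [1].

*Proof of Theorem C.1.* If $\mathbb B(\mathbf x,\delta)\cap\mathcal M\subset S$, then (C.2) gives $\phi_S\ge\frac15\ge2\epsilon$ on $\mathbb B(\mathbf x,\delta)$. By case 1 of Lemma B.1, the corresponding approximation cannot take both signs on this ball. Take $S=A\cup B$ for the target and, in part 1, $S=A_f\cup B_f$ for the source. □

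*Remark C.2 (When the hypothesis holds).* Condition (C.2) is trivial if $\mathcal N_\delta(S)$ is the metric $\delta$-neighborhood. Suppose instead that it is the normal tube

$$\{\mathbf y+\mathbf v:\ \mathbf y\in S,\ \mathbf v\perp T_{\mathbf y}\mathcal M,\ \|\mathbf v\|_2\le\delta\}.$$

Then (C.2) holds whenever $\mathcal M\subset[0,1]^d$ is a compact smooth manifold without boundary whose reach is at least $\tau=3\delta/(2\alpha)$. Indeed, the nearest-point projection $\pi$ onto a set of reach at least $\tau>\delta$ is $\tau/(\tau-\delta)$-Lipschitz on the points within distance $\delta$ of the set [7, Theorem 4.8(8)]. Hence $\mathbf z'=\mathbf x+(1-\delta/\tau)(\mathbf z-\mathbf x)$ satisfies $\|\pi(\mathbf z')-\mathbf x\|_2\le\delta$. It follows that $\pi(\mathbf z')\in S$ and $\mathbf z'\in\mathcal N_\delta(S)$, while $\|\mathbf z-\mathbf z'\|_2\le\delta^2/\tau=\frac23\alpha\delta$. ▲

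*Remark C.3 (Some hypothesis is needed for normal tubes).* Up to translation and rescaling, let $\mathcal M$ be the unit circle, $\mathbf x=(1,0)$, $\lambda=\frac12$ and $\delta=\frac14$. Take $A=A_f=\mathbb B(\mathbf x,\delta)\cap\mathcal M$ and $B=B_f=\{-\mathbf x\}$. The tube over $A$ covers only polar angles up to $2\arcsin(\delta/2)$, whereas the ball reaches the larger angle $\arcsin\delta$. For small $\alpha$, the multiplier is therefore negative somewhere in the ball. Both conclusions of Theorem C.1 then fail for a sufficiently accurate network $\tilde f_s=\tilde f_t$. ▲
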